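# The price of unimodality in affine covariance models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian likelihood of a correlation model, or of any affine covariance model, can have several local maxima, and so it is often replaced by a convex loss. We determine when this can be done without losing efficiency. We consider $N$ centered Gaussian observations in dimension $n$ and losses chosen independently of the model. Efficiency is measured as $n/N\to\gamma\in(0,1)$, in one-parameter models that are asymptotically orthogonal to rescaling. An efficient convex loss exists if and only if $1/\gamma\ge 6+4\sqrt2$. Below this threshold no unimodal loss is efficient, convex or not. For every $\gamma$ we find an optimal loss among the congruence invariant unimodal ones. It is convex, and its efficiency is asymptotic to $16(1-\gamma)$ as $\gamma\to1$. After a scalar correction, Stein's loss has efficiency $1-\gamma$ and the symmetrized Stein's loss has efficiency $4(1-\gamma)/(4-3\gamma)$. If $N\le n-2$, every unimodal loss makes arbitrarily large errors in suitable one-parameter models.

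## 1. Introduction

An affine covariance model consists of the positive definite matrices in an affine space of symmetric matrices. Linear correlation models, in which the diagonal is fixed to one, are a basic example. The likelihood equations of such a model may have several positive definite solutions, and the search for estimators without this defect has a long history [13].

Améndola and Zwiernik [1] described this phenomenon for correlation models and proposed two convex substitutes for the likelihood. The first is Stein's loss, whose minimizer is the dual MLE [5, 9, 15]; see [10, 17] for recent developments. The second is the symmetrized Stein's loss, which is also used in array processing [14]. For a fixed dimension $n$ and a growing sample size $N$, both substitutes agree with the likelihood to first order. This leaves open what they cost when $n$ is comparable to $N$, and whether a better substitute would cost nothing.

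The closest earlier result is due to Zwiernik, Uhler and Richards [18]. The log-likelihood is concave in the region $\Sigma\prec2S$, where $S$ is the sample covariance matrix. They showed that, for large $n$, this region contains the true covariance matrix with high probability when $N/n>6+4\sqrt2\approx11.66$, and fails to contain it for smaller ratios.

We show that the same constant governs *all* loss functions. Let $n/N\to\gamma\in(0,1)$. If $1/\gamma\ge6+4\sqrt2$, there is a convex loss that is fully efficient. Otherwise every unimodal loss loses a fixed fraction of the information (Theorem 5.1). No smoothness, symmetry or computability of the loss is assumed. In this range, multiple local optima are therefore a necessary consequence of efficiency. If $N\le n-2$, unimodal losses are not even uniformly consistent (Theorem 5.2).

For losses that are invariant under a change of basis, as are all three losses in [1], we compute the price exactly. The optimum is attained by a truncation of the entropy loss (Proposition 3.6), and linear correlation models already prevent any improvement (Theorem 4.2). We also obtain the efficiencies of the two Stein's losses (Corollary 3.5). For $N=2n$, the dual MLE retains $50\%$ of the information and the symmetrized Stein's loss retains $80\%$, both after a scalar correction. The optimal invariant loss retains about $96\%$.

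Two conventions delimit these statements. First, a loss may depend on $n$ and $N$ but not on the model over which it is minimized. Some such rule is needed, because the squared distance to the MLE is convex. Second, efficiency refers to one-parameter models that are asymptotically orthogonal to the direction that rescales $\Sigma$. For our explicit losses, the same numbers also give the Kullback–Leibler error in every affine model whose dimension tends to infinity and is $o(n)$ (Theorem 3.1).

Optimal convex procedures have been studied in regression [3, 4, 7]. In Section 3.3 we borrow from Feng, Kao, Xu and Samworth [7] the idea of projecting the score onto a cone of monotone functions. There the obstruction comes from an error density that is not log-concave. Here it comes from the spectrum of $S$, and it disappears when $n$ is fixed.

Section 2 defines unimodality and efficiency and states the main theorem. In Section 3 we analyze spectral losses and construct the optimal one. Sections 4 and 5 contain the impossibility results, first for invariant losses and then for unrestricted ones. Section 6 lists some open questions.

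## 2. Unimodal loss functions

Write $\mathbb S^n$ for the symmetric matrices, $\mathbb S^n_+$ for the positive definite ones, and $p=n(n+1)/2$. We use $\langle A,B\rangle=\operatorname{tr}(AB)$, the associated norm $\|\cdot\|$, the notation $K=\Sigma^{-1}$, and $\|U\|_\Sigma=\|K^{1/2}UK^{1/2}\|$. An affine model is a set $(A+\mathcal L)\cap\mathbb S^n_+$, where $\mathcal L$ is a linear space. It is a *linear correlation model* if $A=I_n$ and all matrices in $\mathcal L$ have zero diagonal.

The data are $S=\frac1N\sum_{i=1}^NX_iX_i^T$, where the $X_i\sim\mathcal N(0,\Sigma^*)$ are independent and $\Sigma^*$ lies in the model. Put
$$I(\Sigma_1\|\Sigma_2)=\langle\Sigma_1,\Sigma_2^{-1}\rangle-\log\det(\Sigma_1\Sigma_2^{-1})-n .$$
The losses of [1] are the entropy loss $I(S\|\Sigma)$, which is equivalent to the likelihood, Stein's loss $I(\Sigma\|S)$, and their average $L(\Sigma,S)$.

**Definition 2.1.** A *loss* is a real-valued Borel function $\ell(\Sigma,S)$ that is continuous in $\Sigma\in\mathbb S^n_+$. It is *unimodal* if, for every $S$, the sublevel sets of $\ell(\cdot,S)$ are convex and every local minimum is global. It is *invariant* if $\ell(P^T\Sigma P,P^TSP)=\ell(\Sigma,S)$ for all invertible $P$.

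Convex losses are unimodal. So is every loss with compact sublevel sets that has only one local minimum on each line. The next lemma supplies a substitute for the gradient, and it is our only use of unimodality.

**Lemma 2.2.** *For a unimodal loss there is a measurable map $G(\Sigma,S)\in\mathbb S^n$ such that*
$$\langle G(\Sigma,S),\Sigma'-\Sigma\rangle\ge0\quad\Longrightarrow\quad\ell(\Sigma',S)\ge\ell(\Sigma,S),\tag{1}$$
*and such that strict inequality on the left implies strict inequality on the right.*

*Proof.* If $\Sigma$ is a global minimizer, take $G=0$. Otherwise $\{\ell<\ell(\Sigma)\}$ is a nonempty open convex set that does not contain $\Sigma$, and a separating hyperplane gives a unit matrix $G$ satisfying (1). Suppose that $\langle G,\Sigma'-\Sigma\rangle>0$ and $\ell(\Sigma')=\ell(\Sigma)$. Then $\Sigma'$ is a local minimizer by (1). It is therefore a global one, a contradiction.

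It suffices to test the separation on rational matrices. The possible unit matrices $G$ thus form the compact sections of a Borel set, and a measurable selection exists. ∎

For a differentiable convex loss we may take $G=\nabla\ell$.

Except in Remark 2.4 and Section 5.2, we let $n,N\to\infty$ with $n/N\to\gamma\in(0,1)$. Losses, models and true matrices may all vary with $n$. Call a sequence of one-parameter models $\Sigma^*+\theta U$ *regular* if
$$\|U\|_{\Sigma^*}\to1\qquad\text{and}\qquad\langle U,K^*\rangle=o(\sqrt n).\tag{2}$$
The first condition is a normalization, which makes the Fisher information for $\theta$ asymptotic to $N/2$. The second says that $U$ is asymptotically orthogonal to $\Sigma^*$ in the Fisher metric. Let $\hat\theta$ be the supremum of the minimizers of the loss on the model, with $\hat\theta=+\infty$ if there are none.

**Definition 2.3.** The *efficiency* of a sequence of losses is the supremum of all $e>0$ such that
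$$\limsup\ \mathbb P\big(\sqrt{N/2}\;\hat\theta\ge t\big)\le\Phi(-t\sqrt e)\tag{3}$$
for all $t>0$ and all regular sequences of models. Here $\Phi$ is the standard normal distribution function. If there is no such $e$, the efficiency is zero.

Replacing $U$ by $-U$ controls the other tail. If $\sqrt{N/2}\,\hat\theta$ always converges to $\mathcal N(0,1/e)$, then the efficiency is $e$.

**Remark 2.4.** The likelihood attains the benchmark $e=1$ locally, however $n$ grows. Take $\Sigma^*=I_n$, so that
$$\operatorname{Var}\langle S-I_n,B\rangle=2\|B\|^2/N\qquad\text{for }B\in\mathbb S^n.\tag{4}$$
The derivative of the entropy loss along the model is $\theta\operatorname{tr}(U^2K^2)-\langle S-I_n,UK^2\rangle$. Expand $K^2=(I_n+\theta U)^{-2}$ and apply (4) to each term. The derivative becomes $\theta\|U\|^2-\langle S-I_n,U\rangle+O_P(1/N)$, uniformly for $\theta=O(N^{-1/2})$. By Lyapunov's theorem there is a local minimizer with $\sqrt{N/2}\,\theta\to\mathcal N(0,1)$.

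We can now state the main result. Set $\gamma_0=1/(6+4\sqrt2)$.

**Theorem 2.5.** *Let $n/N\to\gamma\in(0,1)$.*

1. *If $\gamma\le\gamma_0$, there is an invariant convex loss of efficiency one.*
2. *If $\gamma>\gamma_0$, there is $c(\gamma)>0$ such that every unimodal loss has efficiency at most $1-c(\gamma)$.*
3. *The largest efficiency of an invariant unimodal loss is the number $e^*(\gamma)$ of Proposition 3.6. It is attained by a convex loss.*

The existence statements follow from Theorem 3.1 and Proposition 3.6. The upper bounds are Theorems 4.2 and 5.1.

We use two standard facts. First, if $\Sigma^*=I_n$, then $S=ODO^T$, where $D$ is diagonal and $O$ is an independent Haar element of $SO(n)$. In probability, the empirical distribution of the eigenvalues converges to the Marchenko–Pastur law
$$d\mu(y)=\frac{\sqrt{(y_+-y)(y-y_-)}}{2\pi\gamma y}\,dy,\qquad y_\pm=(1\pm\sqrt\gamma)^2,$$
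and the extreme eigenvalues converge to $y_\pm$; see [2]. Note that $\gamma\le\gamma_0$ if and only if $y_-\ge\frac12$. Writing $\mu(f)=\int f\,d\mu$, we have
$$\mu(y)=1,\quad\mu(y^2)=1+\gamma,\quad\mu(y^{-1})=(1-\gamma)^{-1},\quad\mu(y^{-2})=(1-\gamma)^{-3}.\tag{5}$$
On the support, the principal value of $\int(y-z)^{-1}d\mu(z)$ is $(y-1+\gamma)/(2\gamma y)$. Hence, for Lipschitz $g$,
$$\iint\frac{g(y)-g(z)}{y-z}\,d\mu(y)\,d\mu(z)=\mu\Big(g(y)\,\frac{y-1+\gamma}{\gamma y}\Big).\tag{6}$$
Second, a $1$-Lipschitz function of $O$ deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$; see [12, Chapter 5].

## 3. Spectral losses

### 3.1. An efficiency formula

Let $\varphi:(0,\infty)\to\mathbb R$ be convex and continuously differentiable, with $\varphi'$ piecewise $C^1$. The loss $\operatorname{tr}\varphi(S^{-1}\Sigma)$ is invariant and convex. Its gradient at $\Sigma=I_n$ is $h(S)$, where
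$$h(y)=\varphi'(1/y)/y .$$
Convexity of $\varphi$ means that $yh(y)$ is nonincreasing. The entropy loss has $h(y)=1-y$, which violates this condition for $y<\frac12$.

We call $\varphi$ *calibrated* if $\mu(h)=0$ and $\mu(h^2)>0$. To remove a bias of lower order we use
$$\ell(\Sigma,S)=\operatorname{tr}\varphi(S^{-1}\Sigma)-\varepsilon_n\langle\Sigma,S^{-1}\rangle,\qquad h_n(y)=h(y)-\varepsilon_n/y.\tag{7}$$
Here $\varepsilon_n\to0$ are any constants such that $\operatorname{tr}h_n(S)=O_P(1)$ when $\Sigma^*=I_n$.

Such constants exist. Make $h$ and $1/y$ constant on each side of a small neighborhood of $[y_-,y_+]$, keeping them continuous. The two resulting traces have bounded variance by the Gaussian Poincaré inequality, and we take $\varepsilon_n$ to be the ratio of their means.

**Theorem 3.1.** *Let $\varphi$ be calibrated and put*
$$e(\varphi)=\frac{\mu\big((1-y)h\big)^2}{\gamma\,\mu(h^2)} .$$
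*Consider any affine models of dimension $d=o(n)$, with arbitrary true matrices. With probability tending to one the loss (7) attains its minimum, and every choice of minimizer $\hat\Sigma$ satisfies the following.*

1. *If $d\to\infty$, then $\frac Nd\,I(\Sigma^*\|\hat\Sigma)\to1/e(\varphi)$ in probability.*
2. *For regular one-parameter models, $\sqrt{N/2}\,\hat\theta\to\mathcal N(0,1/e(\varphi))$. In particular, the efficiency is $e(\varphi)$.*

Thus the efficiency is the squared correlation of $h(y)$ and $1-y$ under $\mu$.

By invariance we may assume in the proof that $\Sigma^*=I_n$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and let $U^\circ$ be the traceless part of $U$. We work on the event that the spectrum of $S$ lies in a fixed compact neighborhood of $[y_-,y_+]$ in $(0,\infty)$. Expectations in this subsection are conditional on $D$.

**Lemma 3.2.** *For continuous $f$ and $g$, uniformly over unit matrices $U,V\in\mathcal L$,*
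$$\operatorname{tr}\big(f(S)\,U\,g(S)\,V\big)=\mu(f)\mu(g)\langle U^\circ,V^\circ\rangle+\mu(fg)\,\frac{\operatorname{tr}U\operatorname{tr}V}{n}+o_P(1).$$

*Proof.* The expectation of the left side is a rotation invariant bilinear form on $\mathbb S^n$. It therefore equals $a\langle U^\circ,V^\circ\rangle+b\operatorname{tr}U\operatorname{tr}V/n$. Taking $U=V=I_n$ gives $b=\frac1n\operatorname{tr}(fg)(D)\to\mu(fg)$. Summing over $U=V$ in an orthonormal basis of $\mathbb S^n$ gives
$$a(p-1)+b=\tfrac12\big(\operatorname{tr}f(D)\operatorname{tr}g(D)+\operatorname{tr}(fg)(D)\big),$$
so $a\to\mu(f)\mu(g)$.

For unit $U$ and $V$, the left side is a Lipschitz function of $O$ with a bounded constant. Its deviation from the mean is bilinear, so it suffices to control it on a $\frac14$-net of the unit sphere of $\mathcal L$. This involves at most $9^{2d}=e^{o(n)}$ pairs, and concentration on $SO(n)$ finishes the proof. ∎

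Write $f[x,x']$ for the divided difference of $f$, and set
$$J=\iint\frac{\varphi'[1/y,1/z]}{yz}\,d\mu(y)\,d\mu(z),\qquad J_0=\mu\big(y^{-2}\varphi''(1/y)\big).$$
Both numbers are positive, because calibration prevents $\varphi'(1/y)$ from being constant on $[y_-,y_+]$. Applying (6) to $g=yh$ and using $\mu(h)=0$ gives
$$J=\mu\big((1-y)h\big)/\gamma.\tag{8}$$
Define an operator $\mathcal A$ on $\mathcal L$ by
$$\langle\mathcal AU,V\rangle=J\langle U^\circ,V^\circ\rangle+J_0\operatorname{tr}U\operatorname{tr}V/n .$$
Its eigenvalues lie between $J$ and $J_0$, and it acts as multiplication by $J$ on the orthogonal complement of $\Pi I_n$. Finally, let $\Gamma(\Delta)=\Pi\nabla\ell(I_n+\Delta,S)$.

**Lemma 3.3.** *If $r_n\to0$, then $\Gamma(\Delta)=\Gamma(0)+\mathcal A\Delta+o_P(1)\|\Delta\|$, uniformly over $\Delta\in\mathcal L$ with $\|\Delta\|\le r_n$.*

*Proof.* Put $X=S^{-1}$ and $E=X^{1/2}\Delta X^{1/2}$. For a unit matrix $V\in\mathcal L$, define
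$$B_f=\big\langle X^{1/2}VX^{1/2},\,f(X+E)-f(X)\big\rangle .$$
Let $A_f$ be the expression $\langle\mathcal A\Delta,V\rangle$ with $f$ in place of $\varphi'$. Both quantities are linear in $f$, and $B_{\varphi'}=\langle V,\Gamma(\Delta)-\Gamma(0)\rangle$.

Fix $\eta>0$. By smoothing the corners of $\varphi'$ and then approximating its derivative, we can write $\varphi'=f_1+f_2+f_3$ on the relevant compact interval, where:

- $f_1$ is a polynomial;
- $f_2$ is $\eta$-Lipschitz;
- $f_3$ is $C$-Lipschitz and supported within $\eta$ of the corners.

Here and below $C$ does not depend on $\eta$.

For $f=x^k$ we have $B_f=\sum_{i=1}^k\operatorname{tr}(X^i\Delta X^{k+1-i}V)+O(\|\Delta\|^2)$. Lemma 3.2 therefore gives $B_{f_1}=A_{f_1}+o_P(1)\|\Delta\|$.

Let $(x_i',u_i')$ and $(x_j,u_j)$ be the eigenpairs of $X+E$ and $X$. Then
$$u_i'^{\,T}\big(f(X+E)-f(X)\big)u_j=f[x_i',x_j]\;u_i'^{\,T}Eu_j,\tag{9}$$
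where both sides are zero if $x'_i=x_j$. This shows that $|B_{f_2}|\le C\eta\|\Delta\|$. The same bound for $A_{f_2}$ is immediate.

For $f_3$, choose a Lipschitz function $0\le\chi\le1$ that equals one on the support of $f_3$ and is supported within $2\eta$ of the corners. Then $|f_3[x',x]|\le C(\chi(x')+\chi(x))$, and (9) gives
$$|B_{f_3}|\le C\|\chi(X+E)E\|+C\|E\chi(X)\|\le C\|\chi(X)\Delta\|+O(\|\Delta\|^2).$$
Since $\mu$ has a bounded density, Lemma 3.2 gives $\|\chi(X)\Delta\|^2\le(C\eta+o_P(1))\|\Delta\|^2$. For the same reason $|A_{f_3}|\le C\eta\|\Delta\|$. Letting $\eta\to0$ completes the proof. ∎

*Proof of Theorem 3.1.* Let $H=h_n(S)^\circ$, so that
$$\Gamma(0)=\Pi H+\tfrac1n\operatorname{tr}h_n(S)\,\Pi I_n .$$
The last term is $O_P(n^{-1/2})$, and it is $o_P(n^{-1/2})$ for regular models. By rotation invariance,
$$\mathbb E\langle U,H\rangle^2=\frac{\|U^\circ\|^2\|H\|^2}{p-1}=\frac{2\mu(h^2)+o_P(1)}{n}\,\|U^\circ\|^2.\tag{10}$$
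In particular, $\|\Gamma(0)\|=O_P(\sqrt{d/n})$.

Take $r_n=(d/n)^{1/4}$. By Lemma 3.3, with probability tending to one we have $\langle\Gamma(\Delta),\Delta\rangle>0$ whenever $\|\Delta\|=r_n$. By convexity, minimizers exist and all of them lie inside this sphere. They satisfy $\Gamma(\hat\Delta)=0$, where $\hat\Delta=\hat\Sigma-I_n$. Hence
$$\hat\Delta=-\mathcal A^{-1}\Gamma(0)+o_P\big(\sqrt{d/n}\big).\tag{11}$$

Suppose that $d\to\infty$. By (10), $\mathbb E\|\Pi H\|^2\sim2d\mu(h^2)/n$. By concentration, the variance of $\|\Pi H\|$ is $O(1/n)$. The component of $\Gamma(0)$ along $\Pi I_n$ is $O_P(n^{-1/2})$, which is negligible. Thus
$$I(\Sigma^*\|\hat\Sigma)\sim\tfrac12\|\hat\Delta\|^2\sim\frac dn\,\frac{\mu(h^2)}{J^2},$$
and (8) gives the first statement.

For the second statement we apply Stein's method for eigenfunctions, as in [11]. The function $W=\langle U,H\rangle$ of $O$ is a matrix coefficient of an irreducible representation, so it is an eigenfunction of the Laplacian on $SO(n)$. Let $\bar W$ be its standardization. Integration by parts gives
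$$\mathbb E\big[\bar W\psi(\bar W)\big]=\mathbb E\Big[\frac{\|\nabla W\|^2}{\mathbb E\|\nabla W\|^2}\,\psi'(\bar W)\Big]$$
for smooth $\psi$. The quantity $\|\nabla W\|^2=2\operatorname{tr}(U^2H^2)-2\operatorname{tr}(UHUH)$ is bounded. By Lemma 3.2 and (2) it converges to $2\mu(h^2)$. Stein's characterization of the normal law gives $\bar W\to\mathcal N(0,1)$. By (11), $\hat\theta=-W/J+o_P(n^{-1/2})$, and the claim follows from (8) and (10). ∎

**Remark 3.4.** For the entropy loss, $J=J_0=1$. The same proof then gives a local minimizer with $\frac NdI(\Sigma^*\|\hat\Sigma)\to1$. Hence $1/e(\varphi)$ is the factor by which the convex loss inflates the error of likelihood estimation.

### 3.2. The two Stein's losses

**Corollary 3.5.** *Let $q=1-n/N$. The corrected Stein's loss $I(\Sigma\|S/q)$ and the corrected symmetrized Stein's loss $L(\Sigma,S/\sqrt q)$ satisfy the conclusions of Theorem 3.1, with*
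$$e_{\rm Stein}=1-\gamma,\qquad e_{\rm SSL}=\frac{4(1-\gamma)}{4-3\gamma}.$$

*Proof.* Up to constants, these losses have the form (7) with $h_n=q/y-1$ and $h_n=q/y-y$. We have $\mathbb ES^{-1}=\frac N{N-n-1}I_n$, and both $\operatorname{tr}S$ and $\operatorname{tr}S^{-1}$ have bounded variance. So $\operatorname{tr}h_n(S)=O_P(1)$.

By (5), in the first case $\mu((1-y)h)=\gamma$ and $\mu(h^2)=\gamma/(1-\gamma)$. In the second case $\mu((1-y)h)=2\gamma$ and $\mu(h^2)=3\gamma+\gamma/(1-\gamma)$. ∎

The excess variance $1/e-1$ equals $\gamma/(1-\gamma)$ for Stein's loss, and symmetrization divides it by exactly four. The same factor appears in the classical theory of second order efficiency; compare [6].

### 3.3. The truncated entropy loss

For $0<\sigma\le\tau$, let $\varphi_{\sigma,\tau}(x)=(\sigma+\tau)\log x+1/x$ for $x\le1/\tau$. For larger $x$ continue it along its tangent line, in the manner of Huber [8]. The corresponding function $h$ is
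$$h_{\sigma,\tau}(y)=\begin{cases}\sigma\tau/y,&y\le\tau,\\ \sigma+\tau-y,&y\ge\tau.\end{cases}$$
The function $yh_{\sigma,\tau}(y)$ is nonincreasing, so the loss is convex in $\Sigma$. Since $\varphi_{\sigma,\tau}(1/y)$ is also convex, the loss is convex in $K$ as well, like the symmetrized Stein's loss. We will use the decomposition
$$\sigma+\tau-y=h_{\sigma,\tau}(y)+w(y),\qquad w(y)=\frac{(y-\sigma)(\tau-y)_+}{y}.\tag{12}$$

**Proposition 3.6.** *If $\gamma\le\gamma_0$, put $\sigma=\tau=\frac12$. If $\gamma>\gamma_0$, there is a unique pair $y_-<\sigma<\tau<y_+$ such that*
$$\mu(w/y)=0,\qquad\mu(h_{\sigma,\tau})=0.\tag{13}$$
*In both cases $\varphi_{\sigma,\tau}$ maximizes $e(\varphi)$ over calibrated convex functions. With $h^*=h_{\sigma,\tau}$, the maximum is*
$$e^*(\gamma)=\mu(h^{*2})/\gamma .$$
*It equals one if and only if $\gamma\le\gamma_0$. Moreover, $e^*(\gamma)\sim16(1-\gamma)$ as $\gamma\to1$.*

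*Proof.* If $\gamma\le\gamma_0$, then $h^*=1-y$ on the support of $\mu$ and there is nothing to prove. Let $\gamma>\gamma_0$. For $\tau\in(y_-,y_+]$, the first equation in (13) has the unique solution
$$\sigma=\frac{\mu\big((\tau-y)_+/y\big)}{\mu\big((\tau-y)_+/y^2\big)}\in(y_-,\tau).\tag{14}$$
With this choice, $\mu(h_{\sigma,\tau})$ is continuous in $\tau$. It tends to $2y_--1<0$ as $\tau\to y_-$, and it is positive at $\tau=y_+$. So (13) has a solution.

Suppose that $\mu(h)=0$ and that $g=yh$ is nonincreasing. Since $w\le0$ below $\sigma$ and $w\ge0$ above $\sigma$, the first equation in (13) gives
$$\mu(hw)=\mu\big((g(y)-g(\sigma))\,w/y\big)\le0 .$$
Equality holds for $h=h^*$, because then $g$ is constant on the support of $w$. By (12),
$$0\le\mu\big((1-y)h\big)=\mu(hh^*)+\mu(hw)\le\mu(h^2)^{1/2}\mu(h^{*2})^{1/2},$$
where the first inequality comes from (8). This proves optimality and the formula for $e^*$.

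Equality forces $h$ to be proportional to $h^*$ on the support. Any two solutions of (13) give functions of slope $-1$ near $y_+$, so they coincide. Also $e^*<1$, because $h^*$ is not proportional to $1-y$.

Now let $\epsilon=1-\gamma\to0$. By (12) and (13),
$$\sigma+\tau-1=\mu(w)=\mu\big((y-\sigma)w/y\big)\ge0,$$
so $\tau\ge\frac12$. Then (5) and (14) give $\sigma\sim\epsilon^2$. Write $h^*=\sigma\tau/y-v$, where $v=(y-\sigma)(y-\tau)_+/y$. Calibration says that $\mu(v)=\sigma\tau/\epsilon=O(\epsilon)$, and this forces $\tau\to4$. Hence $\mu(v^2)\le(y_+-\tau)\mu(v)=o(\epsilon)$. On the other hand, $\mu((\sigma\tau/y)^2)=\sigma^2\tau^2/\epsilon^3\sim16\epsilon$. ∎

| $\gamma$ | $1/4$ | $1/2$ | $3/4$ | $9/10$ | $\gamma\to1$ |
|---|---|---|---|---|---|
| corrected Stein's loss | 0.75 | 0.50 | 0.25 | 0.10 | $1-\gamma$ |
| corrected symmetrized Stein's loss | 0.92 | 0.80 | 0.57 | 0.31 | $4(1-\gamma)$ |
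| truncated entropy loss | 0.998 | 0.96 | 0.79 | 0.51 | $16(1-\gamma)$ |

*Table 1. Efficiencies, rounded. The last row comes from solving (13) numerically. For $\gamma=1/2$ the solution is $\sigma\approx0.184$, $\tau\approx0.870$.*

## 4. Invariant losses

### 4.1. The angle with the score

An arbitrary unimodal loss has no Taylor expansion, so the argument of Section 3 does not apply. Instead we show that efficiency forces the matrix $G$ of Lemma 2.2 to correlate with the gradient of the entropy loss.

Put $\tilde G=\Sigma^{1/2}G(\Sigma,S)\Sigma^{1/2}$ and $\tilde S=K^{1/2}SK^{1/2}$, and define
$$\alpha(\Sigma,S)=\frac{\langle\tilde G,I_n-\tilde S\rangle}{\|\tilde G\|\,\|I_n-\tilde S\|},\qquad\kappa(\Sigma,S)=\frac{\sqrt p\,\operatorname{tr}\tilde G}{2n\|\tilde G\|}.$$
Both are set to zero if $G=0$. The next lemma does not assume invariance.

**Lemma 4.1.** *Suppose that a unimodal loss satisfies (3) with $e>0$. Then, for every sequence $\Sigma\in\mathbb S^n_+$ and for $S$ sampled from $\Sigma$,*
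$$\liminf\ \mathbb E\big[\alpha\exp(-\kappa^2/2)\big]\ge\sqrt e .$$

*Proof.* Changing coordinates, in the loss as well as in the data, we may take $\Sigma=I_n$. Pass to any subsequence along which $(\alpha,\kappa)$ converges in law in $[-1,1]\times[-\infty,\infty]$.

Let $V$ be uniform on the unit sphere of $\mathbb S^n$ and let $s$ be a random sign, independent of each other and of $S$. Set $U=V+sI_n/(2n)$ and
$$Z_1=\sqrt p\,\frac{\langle G,V\rangle}{\|G\|},\qquad Z_2=\sqrt p\,\frac{\langle I_n-S,V\rangle}{\|I_n-S\|}.$$
If $G=0$, replace $G/\|G\|$ by a unit matrix orthogonal to $I_n$ and $S$. In the limit, and conditionally on $(\alpha,\kappa)$, the variables $Z_1,Z_2$ are jointly normal with unit variances and correlation $\alpha$.

Fix $t>0$ and let $\theta=t\sqrt{2/N}$. Consider the model with direction $U$ and true matrix $\Sigma^*=I_n-\theta U$. If $Z_1+s\kappa<0$, then $\langle G,U\rangle\le0$. By (1), no point $I_n-rU$ with $r\ge0$ has a smaller loss than $I_n$. Therefore
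$$Z_1+s\kappa<0\quad\Longrightarrow\quad\sqrt{N/2}\;\hat\theta\ge t.\tag{15}$$

We compute the probability of this event under $\Sigma^*$ by a change of measure, as in Le Cam's third lemma [16]. The log-likelihood ratio of $\Sigma^*$ against $I_n$ is
$$-\tfrac N2I(I_n\|\Sigma^*)+\tfrac N2\langle I_n-S,K^*-I_n\rangle=-\tfrac12t^2+tZ_2+o_P(1).$$
Here we used (4), the bound $\|K^*-I_n-\theta U\|=O(\theta^2)$, and the limit $\|I_n-S\|^2/n\to\gamma$.

Average over $V$ and $s$. By the portmanteau theorem, the lower limit of the probability that $Z_1+s\kappa<0$ under $\Sigma^*$ is at least
$$\mathbb E\big[\mathbf 1\{Z_1+s\kappa<0\}\exp(tZ_2-t^2/2)\big]=\mathbb E\,\Phi(-\alpha t-s\kappa),$$
where the expectations refer to the limit law.

With probability tending to one, $|\operatorname{tr}V|\le\frac14$. So there are deterministic directions $U$, with $\|U\|\to1$ and $|\operatorname{tr}U|\le\frac34$, for which the same lower bound holds. The corresponding models are regular. By (3) and (15),
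$$\mathbb E\,\Phi(-\alpha t-s\kappa)\le\Phi(-t\sqrt e)\qquad\text{for all }t>0 .$$
Both sides equal $\frac12$ at $t=0$. Comparing their derivatives there proves the lemma. ∎

In particular, no unimodal loss has efficiency above one. The lemma also shows that the corrections in Corollary 3.5 are needed. Without them $\operatorname{tr}\tilde G/n\to c\ne0$ and $|\kappa|\to\infty$, so the efficiency is zero.

### 4.2. Optimality of the truncated entropy loss

**Theorem 4.2.** *Every invariant unimodal loss has efficiency at most $e^*(\gamma)$. This remains true if (3) is required only for linear correlation models.*

*Proof.* For $\gamma\le\gamma_0$ the bound is one, so let $\gamma>\gamma_0$. Take $\Sigma=I_n$, and let $y_1<\dots<y_n$ be the eigenvalues of $S$. Put $X=S^{-1}$ and $F=S^{1/2}GS^{1/2}$.

For every orthogonal $R$, invariance gives
$$\ell(S^{1/2}RXR^TS^{1/2},S)=\ell(I_n,S).$$
The strict form of (1) then gives $\langle F,RXR^T\rangle\le\langle F,X\rangle$. Infinitesimal rotations show that $F$ commutes with $X$. Transpositions of eigenvectors show that the corresponding eigenvalues of $F$ satisfy $g_1\ge\dots\ge g_n$. Thus $G$ commutes with $S$ and has eigenvalues $h_i=g_i/y_i$.

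If $G\neq0$, normalize it so that $\frac1n\sum h_i^2=1$, and put $\bar h=\frac1n\sum h_i$. Let $\bar g$ be the value $g_i$ at the largest $y_i\le\sigma$. A positive fraction of the eigenvalues lies on each side of $\sigma$, so monotonicity and the normalization give $\bar g=O_P(1)$. The signs of $w$ and (13) now give
$$\frac1n\sum_ih_iw(y_i)\le\frac{\bar g}{n}\sum_i\frac{w(y_i)}{y_i}=o_P(1).$$
By (12) and the Cauchy–Schwarz inequality,
$$\frac1n\sum_ih_i(1-y_i)\le\mu(h^{*2})^{1/2}+(\sigma+\tau-1)|\bar h|+o_P(1).$$
Hence $\alpha\le\sqrt{e^*(\gamma)}+C|\bar h|+o_P(1)$. Since $\kappa=\frac12\sqrt{p/n}\;\bar h$, the product $|\bar h|\exp(-\kappa^2/2)$ tends to zero uniformly. Lemma 4.1 gives the bound.

For the last statement, the directions used in Lemma 4.1 satisfy $|\operatorname{tr}U|<\|U\|$ for large $n$. They are therefore indefinite, and the models are bounded segments. Move the point of such a segment with the largest determinant to $I_n$ by a congruence. The direction becomes traceless, and a further rotation makes its diagonal zero. The result is a linear correlation model. By invariance, neither (2) nor the law of $\hat\theta$ has changed. ∎

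## 5. Unrestricted losses

### 5.1. The threshold

The Hunt–Stein reduction to invariant procedures is not available for the general linear group, so a different argument is needed. We construct two covariance matrices for which the same data are typical. At each of them, the entropy loss increases steeply in the direction of the other. A unimodal loss cannot follow the entropy loss at both.

**Theorem 5.1.** *If $\gamma_0<\gamma<1$, there is $c(\gamma)>0$ such that every unimodal loss has efficiency at most $1-c(\gamma)$.*

*Proof.* Fix an interval $B=[b_1,b_2]\subset(y_-,\frac12)$. All constants below depend only on $\gamma$.

*Step 1: a coupling.* Let $\Sigma$ be random, with $nK$ a standard Wishart matrix with $n$ degrees of freedom. Sample $S$ from $\Sigma$, and put $Y=S^{1/2}KS^{1/2}$. This matrix has the same eigenvalues as $\tilde S$, so their empirical distribution tends to $\mu$. Given $S$, the density of $Y$ is proportional to
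$$\det(Y)^{(N-1)/2}\exp\big(-\tfrac N2\operatorname{tr}Y\big)\cdot\exp\big(-\tfrac n2\langle S^{-1},Y\rangle\big).$$
Write $Y=Q\operatorname{diag}(y)Q^T$. Given $S$ and $y$, we may take $Q$ to have a density with respect to Haar measure that is proportional to the last factor.

Let $\mathcal H$ be the group of orthogonal matrices acting only on the indices $i$ with $y_i\in B$. Resample $Q$ from its conditional law in the coset $Q\mathcal H$. This gives $Q'=QR$ with $R\in\mathcal H$. Define
$$Y'=Q'\operatorname{diag}(y)Q'^T,\qquad\Sigma'=S^{1/2}Y'^{-1}S^{1/2}.$$
Then $(\Sigma',S)$ has the same law as $(\Sigma,S)$.

For every $R\in\mathcal H$ we have $0\preceq Y'\preceq(b_2/b_1)Y$. Moreover, $\langle S^{-1},Y\rangle=\operatorname{tr}K\le2n$ with probability tending to one. On this event the conditional density of $R$ with respect to Haar measure on $\mathcal H$ is at most $\exp(Cn^2)$.

*Step 2: the two matrices are far apart.* With $x_i=1/y_i$, put
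$$\Theta=\|Y'^{-1}-Y^{-1}\|^2=\sum_{i,j}R_{ij}^2(x_i-x_j)^2.$$
We claim that $\Theta\ge c_1n$ with probability tending to one, for some $c_1>0$.

Choose $\beta>0$ so that, with probability tending to one, the upper and the lower third of $B$ each contain at least $2r$ eigenvalues, where $r=\lfloor\beta n\rfloor$. Select $2r$ rows of $R$ from the upper third and $r$ columns from the lower third. Let $\Xi$ be the sum of squares of this submatrix. It suffices to bound $\Xi$ from below.

Suppose first that $R$ is Haar distributed, and reveal the $r$ columns one at a time. Each is uniform on the unit sphere of a subspace of dimension between $3r$ and $n$. This subspace meets the coordinate space of the selected rows in dimension at least $r$. The projection of the column onto an $r$-dimensional subspace of the intersection has density at most $(n/2\pi)^{r/2}$. Hence
$$\mathbb E\exp(-\lambda\Xi)\le(n/2\lambda)^{r^2/2}\qquad\text{for }\lambda>0.$$
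Taking $\lambda=n/\delta$ gives $\mathbb P(\Xi\le\delta n)\le\exp(n^2)\,\delta^{r^2/2}$. For a small fixed $\delta$, this tends to zero even after multiplication by $\exp(Cn^2)$. The claim follows.

*Step 3: the entropy loss increases in both directions.* Let $\psi(x)=\log x+1/x$. Since $b_2<\frac12$, we have $\psi''\le-2c_2<0$ on $[1/b_2,1/b_1]$. Therefore
$$\begin{aligned}\langle K-KSK,\Sigma'-\Sigma\rangle&=\langle Y-Y^2,\,Y'^{-1}-Y^{-1}\rangle=\sum_{i,j}R_{ij}^2\,\psi'(x_i)(x_j-x_i)\\&\ge\sum_{i,j}R_{ij}^2\big(\psi(x_j)-\psi(x_i)\big)+c_2\Theta=c_2\Theta .\end{aligned}$$
The last equality holds because the matrix $(R_{ij}^2)$ is doubly stochastic.

The left side equals $\langle I_n-\tilde S,\Delta\rangle$, where $\Delta=K^{1/2}(\Sigma'-\Sigma)K^{1/2}$. We have $\|\Delta\|\le b_2\sqrt\Theta$, and $\|I_n-\tilde S\|\le\sqrt n$ with probability tending to one. By Step 2, the cosine of the angle between $I_n-\tilde S$ and $\Delta$ is at least a constant $\zeta\in(0,1)$, with probability tending to one. The same computation applies with $\Sigma$ and $\Sigma'$ exchanged.

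*Step 4: conclusion.* On this event, $\alpha(\Sigma,S)>\sqrt{1-\zeta^2}$ implies $\langle\tilde G,\Delta\rangle>0$. By Lemma 2.2 it then implies $\ell(\Sigma',S)>\ell(\Sigma,S)$. Likewise, $\alpha(\Sigma',S)>\sqrt{1-\zeta^2}$ implies the opposite strict inequality.

The two conditions on $\alpha$ are thus incompatible. They have equal probability, so each has probability at most $\frac12+o(1)$. Consequently,
$$\mathbb E\max\big(\alpha(\Sigma,S),0\big)\le\tfrac12\big(1+\sqrt{1-\zeta^2}\big)+o(1).$$
The same bound holds conditionally on some deterministic sequence $\Sigma$. By Lemma 4.1, the efficiency is at most $\frac14\big(1+\sqrt{1-\zeta^2}\big)^2<1$. ∎

### 5.2. Singular data

The two Stein's losses are undefined when $S$ is singular. The next result shows that, for $N\le n-2$, no unimodal modification repairs this uniformly over models. It holds for each fixed $n$ and $N$, and it should be compared with Remark 2.4.

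**Theorem 5.2.** *Let $N\le n-2$, let $\ell$ be unimodal, and let $\epsilon,\delta\in(0,1)$. There are a one-parameter affine model, a true matrix $\Sigma^*$ in it, and a vector $u\neq0$ with the following property. With probability at least $\frac12-\delta$, the loss either has no minimizer on the model or has a minimizer with*
$$u^T\hat\Sigma u\ge\epsilon^{-1}\,u^T\Sigma^*u .$$

*Proof.* For $\beta,b\in\mathbb R^{n-1}$ with $|b|^2<\epsilon$, put
$$T_\beta=\begin{bmatrix}I_{n-1}&0\\ \beta^T&1\end{bmatrix},\qquad\Sigma_\beta=T_\beta T_\beta^T,\qquad\Sigma^*_{\beta,b}=T_\beta\begin{bmatrix}I_{n-1}&b\\ b^T&\epsilon\end{bmatrix}T_\beta^T .$$
The model will be the line through $\Sigma^*_{\beta,b}$ and $\Sigma_\beta$. We take $u=(-\beta,1)$, so that $u^T\Sigma^*_{\beta,b}u=\epsilon$ and $u^T\Sigma_\beta u=1$.

Write the last column of $T_\beta^TG(\Sigma_\beta,S)T_\beta$ as $(v/2,g)$, with $g\in\mathbb R$. Then
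$$\langle G(\Sigma_\beta,S),\Sigma^*_{\beta,b}-\Sigma_\beta\rangle=v^Tb-(1-\epsilon)g.\tag{16}$$
By (1), the event in the theorem occurs whenever (16) is nonnegative.

Choose $\eta>0$ so small that, for $|b|=\eta$, the laws of the data under $\Sigma^*_{\beta,b}$ and $\Sigma^*_{\beta,0}$ differ by at most $\delta/3$ in total variation. This choice does not depend on $\beta$. From now on sample the data from $\Sigma^*_{\beta,0}$, and take $b$ independent and uniform on the sphere of radius $\eta$.

For a sufficiently large constant $\Lambda$, again independent of $\beta$, consider the event
$$\mathcal E(\beta,S)=\{g>0,\ |v|\le\Lambda g\}.$$
Outside this event, (16) is nonnegative with conditional probability at least $\frac12-\delta/3$.

It remains to make $\mathcal E$ unlikely. Draw $\beta\sim\mathcal N(0,\omega^2I_{n-1})$. The data consist of a standard Gaussian $N\times(n-1)$ matrix $Z$ and the vector $Z\beta+\sqrt\epsilon\,\xi$, where $\xi$ is standard Gaussian. Since $N\le n-2$, we can choose a unit vector $z\in\ker Z$ that depends measurably on $Z$. Condition on the data and on the component of $\beta$ orthogonal to $z$. The coordinate $z^T\beta$ still has law $\mathcal N(0,\omega^2)$.

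Since $T_{\beta+tz}=T_\beta T_{tz}$, on $\mathcal E(\beta,S)$ we have
$$\langle G(\Sigma_\beta,S),\Sigma_{\beta+tz}-\Sigma_\beta\rangle=t\,v^Tz+gt^2>0\qquad\text{for }|t|>\Lambda .$$
Suppose that $\mathcal E$ held for two values of $z^T\beta$ at distance more than $\Lambda$. By Lemma 2.2, each of the two matrices $\Sigma_\beta$ would have a strictly larger loss than the other. So $\mathcal E$ confines $z^T\beta$ to an interval of length $\Lambda$, and $\mathbb P(\mathcal E)\le\Lambda/\omega$.

Take $\omega=3\Lambda/\delta$ and return to data from $\Sigma^*_{\beta,b}$. On average over $\beta$ and $b$, the event in the theorem has probability at least $\frac12-\delta$. Hence this bound holds for some fixed pair $(\beta,b)$. ∎

## 6. Further remarks and open questions

**The best loss without invariance.** Theorem 5.1 locates the threshold for all unimodal losses, but it does not give the optimal efficiency beyond the threshold. We do not know whether a loss that is not invariant can exceed $e^*(\gamma)$. The models in Section 5 are general affine lines, and it is also open whether they can be replaced by correlation models.

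**Larger models.** Theorem 3.1 requires $d=o(n)$, so it says nothing about the unrestricted correlation model. When $d$ is of order $n^2$, we expect both the calibration and the optimal truncation to depend on $d/n^2$.

**Procedures that use the model.** Our upper bounds concern a single loss that serves all models. They do not apply to procedures such as a convex fit followed by ascent of the likelihood [10]. Corollary 3.5 shows how much information such a second stage has to recover.

**Algebraic degrees.** The critical equations of the truncated entropy loss are algebraic on each region where the number of eigenvalues of $S^{-1}\Sigma$ above $1/\tau$ is fixed. This gives a family of degrees indexed by that number. It would be interesting to relate them to the ML, dual ML and SSL degrees of [1].
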